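# On Parsing A Linear-Time Context-free Language: A Conditional Lower Bound for All of Its Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a c-deterministic grammar, membership queries to the language decide membership for every nonterminal, and hence produce derivation trees. We study how far this can be extended.

Assuming non-interactive witness-indistinguishable proofs and perfectly binding commitments, we construct a context-free language that is recognizable in linear time and has the following property. If any one of its grammars can be parsed in time $O(n^\gamma)$, then every context-free language has a randomized recognizer with polynomial advice running in time $O(n^{\gamma+\varepsilon})$. If the non-uniform clique hypothesis also holds, the exponent of Valiant's algorithm is therefore optimal for every grammar of this language.

For nonterminal membership in place of parsing, we give an unconditional reduction. We also show that the contexts which characterize the nonterminals of a c-deterministic grammar, as defined by Yokomori in 1990, have no computable length bound.

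## 1 Introduction

Angluin's algorithm for learning context-free grammars asks whether a given nonterminal derives a given string ([2]). Yokomori introduces c-deterministic grammars so that one ordinary membership query answers such a question ([21]). Later work reaches more languages by combining many membership queries (e.g., [11], [12]). In each case, a means of recognizing the language is turned into a means of analyzing strings with a suitable grammar.

This suggests a question about individual languages. If a context-free language can be recognized quickly, does it have *some* grammar that can be parsed quickly? The known lower bounds for parsing ([1], [14]) do not answer this, since they concern a prescribed grammar or a language that is already hard to recognize.

In this paper, we show that the answer is negative under a cryptographic assumption (Assumption W of Section 3.3) and a hardness hypothesis. Under Assumption W, there is a linear-time context-free language for which finding one derivation tree, in any grammar, is as hard as general context-free recognition (Theorem 10). The reduction uses randomness and advice, and loses a factor $n^\varepsilon$. The non-uniform clique hypothesis then excludes parsing time $O(n^{\omega-\varepsilon})$, where $\omega$ is the exponent of matrix multiplication (Corollary 11). Time $O(n^{\omega+\varepsilon})$ suffices for every grammar ([19], [16]).

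Two further limits on the method of [21] need no assumption. For a certain linear-time language, answering nonterminal membership queries for any of its grammars is as hard as general context-free recognition (Theorem 5). For c-deterministic languages, the polynomial bound on contexts stated in Lemma 3 of [21] fails, and no computable bound can replace it (Theorem 2).

## 2 Preliminaries

The empty string is $\lambda$, and $|w|$ is the length of $w$. The *derivative* of $L$ by the context $(u,v)$ is $u\backslash L/v=\{z \mid uzv\in L\}$. A context-free grammar (CFG) is written $G=(N,\Sigma,P,S)$, and $L(A)$ is the set of terminal strings derivable from $A$. We write CFL for context-free language.

A CFG is in *2-standard form* if every right-hand side is a terminal followed by at most two nonterminals. It is *reduced* if no nonterminal is useless and no two generate the same language. Our lower bounds assume no normal form.

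Linear-time recognition refers to deterministic multitape Turing machines. Parsers and reductions run on random access machines with words of logarithmic length, and exponents $\gamma$ are at least 1. A *parser* for $G$ is a possibly randomized algorithm which, given $w\in L(G)$, returns a derivation tree of $w$ with probability at least $9/10$ and otherwise reports failure. *Advice* is a read-only table that depends only on the size parameter $n$.

We use two known results.

* (Greibach [7]) There is a CFL $H$, with $\lambda\notin H$, such that every CFL $K$ satisfies $K-\{\lambda\}=h^{-1}(H)$ for some homomorphism $h$.
* (Schnorr [17]) Every language in nondeterministic linear time reduces to satisfiability in time $n(\log n)^{O(1)}$ on a multitape Turing machine.

CFLs are in nondeterministic linear time. So from $z$ we can compute, within this time, a 3-CNF formula $\varphi_z$ that is satisfiable iff $z\in H$.

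A *pump* in a derivation tree is a pair of nodes with the same label $A$, one properly below the other. Its *leaves* are the leaves below the upper node but not below the lower one. They spell $vv'$ for a derivation $A\Rightarrow^*vAv'$. We need a variant of the iteration lemma with excluded positions ([3]).

**Lemma 1** *For each CFG there is an integer $c$ with the following property. If a derivation tree, with any root label, has $\rho$ leaves colored red and more than $c(\rho+1)$ other leaves colored blue, then some pump has a blue leaf and no red leaf.*

Proof. Let $r\ge2$ bound the lengths of the right-hand sides, and suppose there is no such pump.

In a subtree without red leaves, descend always to a child with the most blue leaves. The nodes at which the blue count drops have distinct labels, and each drop is by a factor of at most $r$. So the subtree has at most $r^{|N|}$ blue leaves. This settles the case $\rho=0$.

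For $\rho\ge1$, classify the nodes whose subtrees contain a red leaf by their sets of red leaves. These sets are pairwise nested or disjoint. Hence there are fewer than $2\rho$ classes, and each class lies on a path. Every blue leaf belongs to a red-free subtree whose root is a child of one of these nodes. Within a class, the nodes having a red-free child subtree with a blue leaf have distinct labels. Thus there are at most $2\rho|N|r^{|N|+1}$ blue leaves, and $c=2|N|r^{|N|+1}$ suffices. □

### 2.1 C-Deterministic CFGs and Interpretations

Following [21], $G$ is *c-deterministic* if each $A\ne S$ has a context $(u,v)$, $u\neq\lambda$, with $S\Rightarrow^*uAv$ and $L(A)=u\backslash L(G)/v$. For $S$ we allow the empty context.

For such a grammar in 2-standard form, membership queries build a derivation tree from the root down. At each node, try the splits in increasing order of the length of their shorter part. This takes $O(n\log n)$ queries in all, and so time $O(n^2\log n)$ if $L(G)$ is recognizable in linear time.

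A learner may represent $A$ by a set larger than $L(A)$. A family $(I(A))_{A\in N}$ is a *sound interpretation* of $G$ if $L(A)\subseteq I(A)$, and $uI(A)v\subseteq L(G)$ whenever $S\Rightarrow^*uAv$ with $u,v\in\Sigma^*$. The family $I(A)=L(A)$ is one example. The sound pre-fixed points used in [11] and [12] are others.

### 2.2 An Example

Lemma 3 of [21] states that the nonterminals of a c-deterministic grammar are characterized by contexts of length at most $2|P|^2+|P|$. The next example shows that no computable bound holds, even if we change the grammar and combine many contexts.

**Theorem 2** *For every computable function $f$ there is a reduced c-deterministic CFG $G_0$ in 2-standard form, with rule set $P_0$ and seven terminals, that has the following property. In every sound interpretation $I$ of every CFG for $L(G_0)$, some $I(B)$ cannot be built from regular sets and derivatives $u\backslash L(G_0)/v$ with $|u|\le f(|P_0|)$ by finitely many Boolean operations, concatenations and stars.*

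Proof. We may assume that $f$ is nondecreasing. Let $M$ be a Turing machine. Consider the strings in $\{0,1\}^+$ of which no prefix encodes a halting computation of $M$ on blank tape. By the usual construction for invalid computations ([9]), we can compute a CFG $G_1$ for this set, in 2-standard form, without useless symbols, and with start symbol $S_1$. Add a new start symbol $S$ and the rules

$$
\begin{array}{l}
S\to dS_1Y\mid dY\mid dE\mid eT_1,\qquad Y\to\#Z,\qquad Z\to aZ\mid bZ\mid a\mid b,\\
E\to0E\mid1E\mid\#D,\qquad D\to aDD'\mid aD',\qquad D'\to b,\\
T_i\to dA_i\ \ (1\le i\le r),\qquad T_i\to eT_{i+1}\ \ (1\le i<r).
\end{array}
$$

Here $A_1,\dots,A_r$ are $Y,Z,D'$ and the nonterminals of $G_1$. Let $L$ be the language generated.

Suppose $M$ halts, and let $\chi$ encode its computation. Then

$$L(T_i)=e^i\backslash L,\quad L(A_i)=e^id\backslash L,\quad L(E)=d\chi\backslash L,\quad L(D)=d\chi\#\backslash L,$$

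and each of these nonterminals is derivable in the context shown. So the grammar is c-deterministic. Identifying nonterminals that generate the same language preserves this, adds no rules, and gives a reduced grammar $G_0$. The number of rules before identification is computable from $M$. Since halting is undecidable, we can choose a halting $M$ with $|\chi|>f(|P_0|)$.

Take any CFG for $L$. Apply Lemma 1 to a tree of $d\chi\#a^pb^p$ for large $p$, with $d\chi\#$ red and the $a$'s blue. Only strings $a^nb^n$ can follow $d\chi\#$, so the pump has the form $B\Rightarrow^*a^tBb^t$ with $t\geq1$. Also $S\Rightarrow^*d\chi\#a^iBb^{i'}$ for some $i,i'$. Thus $a^iI(B)b^{i'}$ is an infinite subset of $\{a^nb^n\mid n\ge1\}$, and $I(B)$ is a nonregular subset of $\{a,b\}^*$.

On the other hand, the letters $a,b$ in a string of $L$ always form a suffix. If $u'$ contains neither letter, then $(u'\backslash L)\cap\{a,b\}^+$ is $\emptyset$, $\{b\}$ or $\{a,b\}^+$, unless $u'$ begins with $d\chi$. So every derivative with $|u|\le|\chi|$ has a regular intersection with $\{a,b\}^*$. Boolean operations, concatenation and star preserve this property. □

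## 3 A Language Hard for Every Grammar

### 3.1 The Language

A triple $(V,K_0,K_1)$ of subsets of $\Gamma^+$ is *admissible* if

* $K_0$, $K_1$ and $\Gamma^+-V$ are context-free,
* $V$ is recognizable in linear time, and
* $V\subseteq K_0\cup K_1$.

For $m\ge1$, let $\mathrm{pad}(m)=0\,1\,0^2\,1\,0^4\,1\cdots0^{2^{m-1}}1$. Its length is at least $2^m$. Take letters $0,1,e$ and *brackets* $a_i,b_i$ $(i=1,2,3)$ outside $\Gamma$. Let $F$ be the regular set of strings

$$w=a_1^{p_1}\,\pi\,b_1^{q_1}\;e^k\;a_2^{p_2}\,x\,b_2^{q_2}\;a_3^{p_3}\,y\,b_3^{q_3},$$

where all exponents are positive, $\pi\in\{0,1\}^+$ and $x,y\in\Gamma^+$. Write $m$ for the number of 1's in $\pi$. The *language $L$ of the triple* consists of those $w\in F$ that satisfy at least one of the following conditions.

(L1) $\pi$ is not a pad.

(L2) $k\le m<k+|x|+|y|$.

(L3) $m<k$, and either $x\ne y$ or $x\notin V$.

(L4) $p_i=q_i$ for $i=1,2,3$, and $x,y$ are both in $K_0$ or both in $K_1$.

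A string of $F$ is *strict* if (L1)–(L3) all fail. This means that $\pi=\mathrm{pad}(m)$ and

$$m\ge k+|x|+|y|\qquad\text{or}\qquad(m<k\ \text{ and }\ x=y\in V).$$

In the first case (L4) is easy to test because $x$ and $y$ are very short. In the second it is easy because $x\in V$. We shall see that a grammar cannot keep these two cases apart while it also checks $p_1=q_1$.

**Lemma 3** *The language of an admissible triple is context-free and recognizable in linear time.*

Proof. Within $F$, a pushdown automaton can test each condition. For (L1), it checks that $\pi$ does not begin with $01$, or does not end with $1$, or has two successive blocks of 0's of which the second is not twice as long as the first. Condition (L2) needs one counter. For (L3), it compares $m$ with $k$ and empties its stack. It then tests $x\notin V$, or $|x|\ne|y|$, or that $x$ and $y$ differ at a guessed position. Condition (L4) defines a union of two concatenations of CFLs.

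Membership in $F$, conditions (L1)–(L3) and the equalities $p_i=q_i$ are decidable in linear time. It remains to test, for a strict string, whether $x$ and $y$ lie in a common $K_j$. If $x=y\in V$, they do. Otherwise $|x|+|y|\le m\le\log_2|w|$, and any polynomial-time recognizers for $K_0$ and $K_1$ are fast enough. □

### 3.2 Forced Nonterminals

Let $G$ be any CFG for the language $L$ of an admissible triple, and let $c$ be its constant from Lemma 1. Put

$$N_i=\{A\in N\mid A\Rightarrow^*a_i^tAb_i^t\text{ for some }t\ge1\}.$$

For $w\in F$, write $w[1]=\pi$, $w[2]=x$ and $w[3]=y$.

**Lemma 4** *Consider any derivation tree of $w\in L$.*

*(a) Every node with a label in $N_i$ has its yield in $a_i^*\,w[i]\,b_i^*$.*

*(b) If $w$ is strict, has $\rho$ letters other than brackets, and satisfies $p_i>c(\rho+1)$, then some node has a label in $N_i$.*

Proof. (a) Inserting $a_i^t$ before the yield and $b_i^t$ after it gives a string of $L\subseteq F$. In a string of $F$, the occurrences of each bracket form one nonempty block. So the two points of insertion lie in, or at an end of, the $a_i$-block and the $b_i$-block of $w$, respectively.

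(b) Color the non-brackets red and the letters $a_i$ blue. Lemma 1 gives a pump $A\Rightarrow^*vAv'$ in which $vv'$ consists of brackets and contains $a_i$. Repeating the pump gives a string $w'\in L$ with the same $\pi,k,x,y$. Since $w'\in F$, each of $v,v'$ is a power of one letter. Both $w$ and $w'$ are strict, so both satisfy (L4). Hence $vv'$ has as many $b_i$'s as $a_i$'s. Therefore $v=a_i^t$ and $v'=b_i^t$ with $t\ge1$. □

Call a nonterminal *unbounded* if it derives a string of $a_1^*\,\mathrm{pad}(m)\,b_1^*$ for infinitely many $m$. Since $N$ is finite, there is an $m_0\ge1$ such that every nonterminal deriving such a string with $m\ge m_0$ is unbounded.

We first treat nonterminal membership queries.

**Theorem 5** *Let $L$ be the language of the triple $(\emptyset,\emptyset,H)$, and let $I$ be a sound interpretation of any CFG for $L$. Every CFL can be decided deterministically in linear time with a constant number of queries to the sets $I(B)$.*

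*Consequently, if all $I(B)$ are decidable in time $O(n^\gamma)$ using membership queries to $L$, each charged its length, then every CFL is decidable in time $O(n^\gamma)$.*

Proof. It suffices to decide $H$. Fix $y_0\in H$. Call $B\in N_2$ *good* if, for some unbounded $A$, the start symbol derives a form in

$$a_1^*Ab_1^*\;e\;a_2^iBb_2^{i'}\;a_3^*y_0b_3^*.$$

Fix one such form for each good $B$, and put $\delta_B=i-i'$.

Suppose $B$ is good and $a_2^rxb_2^s\in I(B)$, where $x\in\Gamma^+$. Expand $A$ using a pad with $m\ge1+|x|+|y_0|$. By soundness we obtain a strict string of $L$. So (L4) gives $x\in H$ and $s=r+\delta_B$.

Conversely, let $x\in H$. Take the string with $k=1$, $y=y_0$, a pad with $m\ge\max(m_0,1+|x|+|y_0|)$, and large equal bracket exponents. It is strict and lies in $L$. By Lemma 4, some good $B$ derives a string $a_2^rxb_2^s$. For the shortest such string we have $r+s\le R$, where $R=c(|x|+1)$, because otherwise Lemma 1 gives a pump of brackets that can be deleted.

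Choose $t\geq1$ such that $B\Rightarrow^*a_2^tBb_2^t$ for all $B\in N_2$. Increasing $r$ in steps of $t$, we conclude that $x\in H$ iff

$$a_2^r\,x\,b_2^{r+\delta_B}\in I(B)\quad\text{for some good $B$ and some $r$ with }R\le r<R+t.$$

Queries with a negative exponent are omitted. The last assertion follows from Lemma 3. □

A parser gives much less information than these queries do. It returns one tree of its own choice, and only for strings of $L$. The next lemma extracts one bit from that tree. It holds for every admissible triple.

**Lemma 6** *For each CFG $G$ for $L$, there is a linear-time map $x\mapsto w_x$ from $V$ to $L$ with the following property. From any derivation tree of $w_x$ one can compute, in time linear in its size, a bit $j$ with $x\in K_j$.*

Proof. Let $w_x$ have $\pi=\mathrm{pad}(m_0)$, $k=m_0+1$ and $y=x$. Let all its bracket exponents be $c(\rho+1)+1$, where $\rho=|\pi|+k+2|x|$. This string is strict, and it lies in $L$ because $x\in K_0\cup K_1$.

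For nonterminals $B,C$, let $W(B,C)$ be the set of $z\in\Gamma^+$ such that $B$ derives a string of $a_2^*zb_2^*$ and $C$ derives a string of $a_3^*zb_3^*$.

By Lemma 4(b), a tree of $w_x$ has nodes labelled by some $A\in N_1$, $B\in N_2$ and $C\in N_3$. Take any such nodes. By Lemma 4(a), $A$ is unbounded, $x\in W(B,C)$, and $S$ derives a form in

$$a_1^*Ab_1^*\;e^k\;a_2^*Bb_2^*\;a_3^*Cb_3^*.$$

Let $z,z'\in W(B,C)$. Expand $B$ using $z$, expand $C$ using $z'$, and expand $A$ using a pad with $m\ge k+|z|+|z'|$. The result is a strict string of $L$, so $z$ and $z'$ lie in a common $K_j$.

It follows that $W(B,C)\subseteq K_0$ or $W(B,C)\subseteq K_1$, since otherwise we could take $z\notin K_0$ and $z'\notin K_1$. Output $0$ if $W(B,C)\subseteq K_0$, and $1$ otherwise. This is a lookup in a finite table depending only on $G$. □

We call this bit the *side* of the tree.

### 3.3 Producing Certificates

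We want each string of $V$ to certify that one of two strings belongs to $H$, without revealing which one. For this we use the following assumption. Here $\kappa$ is a security parameter. *Indistinguishable* means that circuits of any size polynomial in $\kappa$ have distinguishing advantage smaller than every inverse polynomial in $\kappa$, for large $\kappa$.

**Assumption W.**

1. *Commitments.* There is a polynomial-time function $\mathrm{Com}(1^\kappa,b;r)$ of a bit $b$ and coins $r$. For each $\kappa$, no string is a commitment to both 0 and 1. With random coins, commitments to 0 and to 1 are indistinguishable.
2. *Non-interactive witness-indistinguishable proofs.* Every NP relation has a randomized polynomial-time prover and a deterministic polynomial-time verifier, both given $1^\kappa$. A proof made from a witness is always accepted, and no proof of a false statement is ever accepted. For statements of length polynomial in $\kappa$, proofs made from any two witnesses of the same statement are indistinguishable.

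Both parts follow from the decisional linear assumption, against circuits, in bilinear groups with verifiable descriptions ([8]). We call the coins $r$ an *opening* of the commitment.

A single proof for the whole statement could have length a large polynomial in $n$, which would destroy the time bound. We therefore use one small proof for each clause.

Let $\varphi_0,\varphi_1$ be 3-CNF formulas. A *certificate* for them consists of strings $f_0,f_1$, a string $g_{j,v}$ for each variable $v$ of each $\varphi_j$, and proofs of the following statements.

* $(T)$: $f_0$ or $f_1$ is a commitment to 0.
* $(T_{j,C})$, for each clause $C$ of $\varphi_j$: either $f_j$ is a commitment to 1, or the strings $g_{j,v}$ for $v$ in $C$ are commitments to bits that satisfy $C$.

Each statement consists only of $1^\kappa$, at most four of these strings, and a pattern of signs. The certificate is *valid* if all its proofs are accepted.

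Given an assignment $\alpha$ satisfying $\varphi_j$, we make a random valid certificate $\mathrm{Cert}_j(\alpha)$ as follows. Let $f_j$ commit to 0 and $f_{1-j}$ to 1. Let $g_{j,v}$ commit to $\alpha(v)$, and let every $g_{1-j,v}$ commit to 0. Prove $(T)$ from the opening of $f_j$, each $(T_{j,C})$ from the openings of the $g_{j,v}$, and each $(T_{1-j,C})$ from the opening of $f_{1-j}$. All coins are independent.

**Lemma 7** *(a) If a valid certificate exists, then $\varphi_0$ or $\varphi_1$ is satisfiable.*

*(b) If the formulas have size polynomial in $\kappa$ and are satisfied by $\alpha_0$ and $\alpha_1$, then $\mathrm{Cert}_0(\alpha_0)$ and $\mathrm{Cert}_1(\alpha_1)$ are indistinguishable.*

Proof. (a) By $(T)$, some $f_j$ is a commitment to 0, and hence not to 1. Give each variable $v$ of $\varphi_j$ the unique bit to which $g_{j,v}$ is a commitment, or 0 if there is none. By the statements $(T_{j,C})$, this assignment satisfies every clause.

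(b) Start from $\mathrm{Cert}_0(\alpha_0)$ and make the following changes, one commitment or proof at a time.

1. Let each $g_{1,v}$ commit to $\alpha_1(v)$. No proof uses its opening.
2. Prove each $(T_{1,C})$ from the openings of the $g_{1,v}$. These form a second witness of the same statement.
3. Let $f_1$ commit to 0. No proof uses its opening any longer.

Make the symmetric changes to $\mathrm{Cert}_1(\alpha_1)$. The two resulting distributions differ only in the witness used for $(T)$.

Thus the original distributions are joined by polynomially many steps. Each step changes either an unopened commitment or the witness of one proof. Fix all other coins by averaging. The rest of the certificate is then computed from the changed item by a circuit of polynomial size. So a distinguisher for any step contradicts Assumption W. □

**Lemma 8** *There is an admissible triple $(V,K_0,K_1)$ with the following property. Suppose we are given $z_0,z_1$, $1^\kappa$, and a certificate for $\varphi_{z_0},\varphi_{z_1}$ made by $\mathrm{Cert}_0$ or $\mathrm{Cert}_1$. Then we can compute $x\in V$ such that*

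$$x\in K_j\iff z_j\in H\qquad(j=0,1)$$

*in time $O(\ell(\kappa\log\ell)^{O(1)})$, where $\ell=|z_0|+|z_1|+2$.*

Proof. Consider a nondeterministic multitape machine that guesses $z_0,z_1,1^\kappa$ and a certificate, writes $z_j$ on output channel $j$, and accepts iff the certificate is valid for $\varphi_{z_0},\varphi_{z_1}$.

To check validity, it computes the formulas and sorts the occurrences of literals by variable. It attaches the strings $g_{j,v}$ in one scan, sorts back by clause, and verifies each proof. With merge sort, this takes the stated time on the certificates in the lemma.

Replace each tape by two stacks, at a constant factor in time. The machine becomes a finite graph in which each edge pushes a specified symbol on a stack, pops a specified symbol, writes an output letter, or does nothing. Let $\Gamma$ be the set of edges. Let $V$ be the set of nonempty paths from the initial to the accepting vertex along which, starting from empty stacks, every pop finds its symbol on top.

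Simulating the stacks recognizes $V$ in linear time. Moreover, $V$ is the intersection of a regular set with one deterministic CFL for each stack, as in [4]. Its complement is thus a finite union of CFLs.

Let $o_j$ be the homomorphism that maps an edge to its output on channel $j$. Then $K_j=o_j^{-1}(H)$ is context-free, and Lemma 7(a) gives $V\subseteq K_0\cup K_1$. The required $x$ is the accepting path that guesses the given data, and it is computed by simulating the machine. □

From now on, $L$ is the language of this triple.

### 3.4 Recognition Algorithm

Suppose some CFG for $L$ has a parser running in time $O(n^\gamma)$. Let $K$ be any CFL, with $K-\{\lambda\}=h^{-1}(H)$. For each $n$, let $X_n$ be a set of nonempty strings of length at most $n$, and put $Y_n=X_n\cap K$. For each $v\in Y_n$, fix an assignment $\alpha_v$ satisfying $\varphi_{h(v)}$. Finally, fix $\delta>0$ and put $\kappa=\lceil n^\delta\rceil$.

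The algorithm pairs its input with a known member of $K$ and makes the certificate from that member. It accepts if the parser nevertheless chooses the input.

**[Algorithm R]**

*Input*: $n$ and a string $u\in X_n$.

*Advice*: a list of pairs $(v,\alpha_v)$ with $v\in Y_n$.

*Output*: a decision whether $u\in K$.

*Procedure*:

> **if** the list is empty **then** reject;
>
> **repeat** five times
>
> > choose an entry $(v,\alpha_v)$ and a bit $j$ uniformly at random;
> >
> > set $z_j=h(v)$ and $z_{1-j}=h(u)$;
> >
> > make $\mathrm{Cert}_j(\alpha_v)$ for $\varphi_{z_0},\varphi_{z_1}$;
> >
> > compute $x$ by Lemma 8 and $w_x$ by Lemma 6;
> >
> > run the parser on $w_x$;
> >
> > **if** it returns a tree of side $1-j$ **then** accept;
>
> reject.

**Lemma 9** *Algorithm R never accepts a string outside $K$. For all large $n$, there is a list of $O(\log(2+|X_n|))$ entries with which it accepts every $u\in Y_n$ with probability at least $2/3$.*

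Proof. If the side is $1-j$, then $x\in K_{1-j}$ by Lemma 6. Hence $h(u)\in H$ by Lemma 8, and $u\in K$.

For the second assertion, assume $Y_n\ne\emptyset$. For $u_0,u_1\in Y_n$, consider a round with $z_0=h(u_0)$, $z_1=h(u_1)$ and certificate $\mathrm{Cert}_j(\alpha_{u_j})$. Let $s_j(u_0,u_1)\in\{0,1,\text{failure}\}$ be the side obtained.

This outcome is computed from the certificate in time polynomial in $n$, and hence in $\kappa$. Apply Lemma 7(b) to the worst pair for each $n$. For all large $n$ and all pairs we obtain

$$
\begin{aligned}
&\Pr[s_1(u_0,u_1)=0]+\Pr[s_0(u_0,u_1)=1]\\
&\qquad\ge\Pr[s_1(u_0,u_1)=0]+\Pr[s_1(u_0,u_1)=1]-\tfrac1{10}\ \ge\ \tfrac45 .
\end{aligned}\tag{1}
$$

The probability that a round with entry $v$ accepts $u$ is

$$p(u,v)=\tfrac12\bigl(\Pr[s_1(u,v)=0]+\Pr[s_0(v,u)=1]\bigr).$$

Averaging (1) over the pairs $(u,v)$ and $(v,u)$ gives

$$p(u,v)+p(v,u)\ge\tfrac45\qquad\text{for all }u,v\in Y_n,$$

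including $u=v$. So if $u$ and $v$ are drawn independently from any one distribution on $Y_n$, the mean of $p(u,v)$ is at least $2/5$. By the minimax theorem, there is a distribution $\mu$ on $Y_n$ such that

$$\mathbb E_{v\sim\mu}\,p(u,v)\ge\tfrac25\qquad\text{for every }u\in Y_n.$$

Draw $q$ entries independently from $\mu$, where $q$ is the least power of two with $q\ge13\ln(2|Y_n|)$. Fix $u$. By Hoeffding's inequality, the average of $p(u,v)$ over the list is below $1/5$ with probability at most $\exp(-2q/25)<1/(2|Y_n|)$. Hence some list has average at least $1/5$ for every $u\in Y_n$. With this list, five rounds accept with probability at least $1-(4/5)^5>2/3$. □

### 3.5 Time Efficiency

**Theorem 10** *Under Assumption W, there is a context-free language $L$, recognizable in linear time, with the following property. Suppose some CFG for $L$ has a parser running in time $O(n^\gamma)$. Then, for every CFL $K$ and every $\varepsilon>0$, $K$ has a randomized recognizer with one-sided error that runs in time $O(n^{\gamma+\varepsilon})$ and uses $O(n^{2+\varepsilon})$ bits of advice.*

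*If the inputs are restricted to sets $X_n$ of strings of length at most $n$, then $O(n^{1+\varepsilon}\log(2+|X_n|))$ bits of advice suffice.*

Proof. By Lemmas 3 and 8, $L$ is context-free and recognizable in linear time. It does not depend on $K$ or $\delta$, since the machine of Lemma 8 guesses $\kappa$. We use Algorithm R, treating $\lambda$ and finitely many small $n$ by a table. It is correct by Lemma 9. Its costs are as follows.

(a) Certificates: We have $|z_0|+|z_1|=O(n)$. The certificate, $x$ and $w_x$ are therefore computed in time $O(n(\kappa\log n)^{O(1)})$. This is $O(n^{1+c'\delta})$ for a constant $c'\geq1$ independent of $\delta$, and it also bounds $|w_x|$.

(b) Parsing: Finding a tree and reading its side take time $O(n^{\gamma(1+c'\delta)})$. Choose a rational $\delta>0$ with $\gamma c'\delta\le\varepsilon$.

(c) Advice: Each entry has $n(\log n)^{O(1)}$ bits, and only five entries are read. There are $O(\log(2+|X_n|))$ entries, which is $O(n)$ for unrestricted inputs. □

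### 3.6 Implications

We state two usual hypotheses in their non-uniform forms. A problem has *cost* $T$ if a bounded-error randomized algorithm solves it in time $O(T)$ with $O(T)$ bits of advice.

* *Non-uniform clique hypothesis.* There is no $\beta<\omega$ such that, for all large $k$, detecting a $3k$-clique in a graph with $\nu$ vertices has cost $\nu^{\beta k}$.
* *Non-uniform strong exponential time hypothesis.* There is no $\beta<1$ such that, for all $k$, satisfiability of $k$-CNF formulas with $\nu$ variables has cost $2^{\beta\nu}$.

**Corollary 11** *Assume W, and let $L$ be the language of Theorem 10.*

*(a) Under the non-uniform clique hypothesis, no CFG for $L$ has a parser running in time $O(n^\gamma)$ with $\gamma<\omega$.*

*(b) Under the non-uniform strong exponential time hypothesis, no CFG for $L$ has such a parser with $\gamma<2$.*

Proof. (a) Section 2 of [1] gives a CFL $K$ with the following property. For each fixed $k$, a graph with $\nu$ vertices can be mapped in time $O(\nu^{k+1})$ to a string that lies in $K$ iff the graph has a $3k$-clique.

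Take $n=\Theta(\nu^{k+1})$, and let $X_n$ be the set of these strings. It has at most $2^{\nu^2}$ members. Theorem 10 gives time $O(\nu^{(k+1)(\gamma+\varepsilon)})$ and advice $O(\nu^{(k+1)(1+\varepsilon)+2})$. Choose $\varepsilon$ so that $\beta=\gamma+2\varepsilon<\omega$. For large $k$, both bounds are $O(\nu^{\beta k})$.

(b) Split the variables into two halves, as in [20]. For each assignment to a half, write the bit vector of the clauses that it does not satisfy. List the vectors of the first half, and then the reversed vectors of the second half, with separators.

The formula is satisfiable iff some vector of the first half and some vector of the second have no 1 in a common coordinate. One fixed pushdown automaton tests this by guessing the two vectors. For fixed $k$, and with repeated clauses removed, the string has length $2^{\nu/2}\nu^{O(1)}$, and there are $2^{\nu^{O(1)}}$ formulas. Theorem 10 gives cost $2^{(\gamma+\varepsilon)\nu/2}\nu^{O(1)}$. This contradicts the hypothesis when $\gamma+\varepsilon<2$. □

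## 4 Discussions

We have given three limits on recovering grammatical structure from membership. The contexts of a c-deterministic grammar have no computable length bound. A linear-time language can force nonterminals that are as hard as any CFL. Under Assumption W and the non-uniform clique hypothesis, such a language can also force the exponent $\omega$ for finding a single derivation tree. By [19] and [16], that exponent cannot be raised.

There is a reason why Theorem 10 is not proved by an ordinary reduction. Let $G$ be a grammar in 2-standard form for a linear-time language. Suppose a deterministic algorithm decided the CFL in the proof of Corollary 11(b) in time $O(n^\beta)$, $\beta<2$, by calling a parser for $G$, and were correct whichever trees it received. Each call could be replaced by a membership test followed by guessing and checking a tree. This would certify unsatisfiability in nondeterministic time $2^{\beta\nu/2}\nu^{O(1)}$, contrary to the nondeterministic strong exponential time hypothesis of [5]. Algorithm R avoids this obstacle because it needs to be correct only for efficient parsers.

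Ruzzo ([16]) shows that parsing costs at most a logarithmic factor more than *general* context-free recognition. Corollary 11 shows, under its assumptions, that this fails for individual languages, even with a free choice of grammar. The lower bound of Lee ([14]) uses grammars that grow with the input and parsers that report on all constituents. Abboud, Backurs and Vassilevska Williams ([1]) obtain the exponent $\omega$ for a fixed grammar from the uniform clique hypothesis, but they do so by making recognition hard. Our assumptions are stronger than theirs, and our language is recognizable in linear time.

Kanazawa and Yoshinaka ([11], [12]) describe nonterminals by extended regular expressions over derivatives, and observe that some CFLs lie outside this scheme. Theorem 5 bounds the running time of every scheme that yields a sound interpretation, whatever operations it uses.

Theorem 2 concerns the definition in [21], where one suitable context for each nonterminal is required. The running-time proof in [21] appeals to the lemma that Theorem 2 contradicts, and we have used neither. The later definition of Shirakawa and Yokomori ([18]) requires every context of a nonterminal to characterize it, and the example does not apply to that definition.

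Several ingredients come from earlier work. Proving a disjunction with a witness-indistinguishable proof is due to Feige and Shamir ([6]). Hubáček, Naor and Yogev ([10]) use such proofs, together with one-way functions, to obtain hard total search problems. Lemma 7 follows the usual commit-and-prove pattern, and [8] obtains proofs of comparable size directly from bilinear groups. Lemma 9 adapts Ko's argument that selective sets have small circuits ([13]), with the sampling of strategies from [15].

We do not know whether Assumption W or the advice can be removed from Theorem 10, or whether a superlinear gap between recognition and parsing is possible for an unambiguous language.
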